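\documentclass[final,5p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{KL-Optimal Frequency Normalisation by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Entropy coding \sep Kullback-Leibler divergence \sep
integer normalisation \sep apportionment \sep $f$-divergence
\end{keyword}

\begin{abstract}
Entropy coders replace symbol counts by positive integer frequencies with a
prescribed sum, and pay for this in Kullback-Leibler divergence. Szewczyk
showed that the best frequencies can be found in linear time, given
constant-time arithmetic and comparisons of marginal costs, by searching a
small window that contains every optimum. We give a simpler proof of this
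theorem, for the same algorithm and the same window. In an optimum, any two
symbols split their joint frequency proportionally, up to one unit. A single
application of the triangle inequality turns this into both sides of the
window, with no estimate of a logarithm. The proof also shows that, with the
marginal costs adapted, the algorithm minimises any $f$-divergence over the
frequency vectors that have the same support as the counts.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that each symbol $x$ of a finite alphabet $\mathcal X$ has been seen
$c_x\in\mathbb Z_{\ge0}$ times, and that $T=\sum_x c_x>0$. Write $p_x=c_x/T$,
$S=\{x:c_x>0\}$ and $r=|S|$. Given an integer $M$, call a vector
$m=(m_a)_{a\in S}$ \emph{feasible} if its entries are positive integers with
sum $M$; symbols outside $S$ receive frequency $0$. Such vectors exist exactly
when $M\ge r$. The redundancy of coding with $q=m/M$ is the Kullback-Leibler
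(KL) divergence
\[
   \mathrm D(p\,\|\,q)=\log M-\mathrm H(p)-\Phi(m)/T,
\]
where $\mathrm H$ denotes entropy and
\[
   \Phi(m)=\sum_{a\in S}c_a\log m_a .
\]
A feasible vector is therefore \emph{optimal} when it maximises $\Phi$.
Lowering $m_a$ from $j\ge2$ to $j-1$ reduces $\Phi$ by
\[
   \Delta_a(j)=c_a\log\frac{j}{j-1},
\]
a quantity that decreases with $j$. Following Szewczyk~\cite{Szewczyk2026}, we
call this step a \emph{ticket} $(a,j)$, and $\Delta_a(j)$ its \emph{cost}.

The main theorem of~\cite{Szewczyk2026} states that one selection among at most
$4r-4$ tickets produces an optimum, and that the resulting running time
$\mathcal O(|\mathcal X|)$ is asymptotically best possible. There and here,
arithmetic operations (rounding included) and comparisons of ticket costs take
constant time. We reprove the theorem in full. The only result we import is
linear-time selection, which is a subroutine of the algorithm: the $k$ smallest
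of $N$ keys, with ties broken arbitrarily, can be found in worst-case time
$\mathcal O(N)$ by comparisons~\cite{Blum1973}.

\section{Prior Art}

Geiger and B\"ocherer~\cite{GeigerBoecherer2016} reach an optimum greedily, one
unit at a time, in $M-r$ steps. The problem is also one of apportionment by a
divisor method~\cite{Lauwers2008}, and for nearly arithmetic divisor sequences
Cheng and Eppstein~\cite{ChengEppstein2014} give an $\mathcal O(r)$ algorithm
based on repeated median finding. Reitzig and Wild~\cite{ReitzigWild} need only
one selection. They bracket the critical multiplier by estimating a rank
function from both sides, through an invertible continuation of the divisor
sequence.

Szewczyk~\cite{Szewczyk2026} brackets the frequencies themselves. The proof
assumes that one frequency is too large, finds a second symbol by averaging,
and contradicts an optimality criterion by means of two estimates of
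$\log(1+x)$. The lower bound requires a mirror image of this argument. The
selected tickets are then shown to be consecutive for each symbol. We keep the
algorithm, the plan of confining the optimum before selecting, and the
telescoping of ticket costs. Table~\ref{tab:steps} shows what is replaced.

\begin{table}[t]
\centering
\small
\caption{The steps in which the two proofs differ.}
\label{tab:steps}
\begin{tabular}{lll}
\hline
step & Szewczyk~\cite{Szewczyk2026} & this note\\
\hline
two symbols & optimality criterion, & peak of a\\
            & two log estimates     & concave function\\[2pt]
window      & contradiction and     & one triangle\\
            & averaging, per side   & inequality\\[2pt]
selection   & shape of selected set & its cost only\\
\hline
\end{tabular}
\end{table}

Our ingredients have precedents in apportionment. Balinski and
Young~\cite{BalinskiYoung2001} show that a divisor apportionment remains one
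when restricted to a subset of the parties, and that with two parties each
receives its exact share rounded up or down. The first half of the proof of
Lemma~\ref{lem:win} is a direct form of these two facts.
Janson~\cite[Theorem~3.3]{Janson2011}, who refers to earlier work of
Kopfermann, proves a window of similar shape for linear divisor methods, and
sums pairwise inequalities to bound the deviations of quota
methods~\cite[Theorem~3.10]{Janson2011}. Ichimori~\cite{Ichimori2013} relates
$f$-divergences to apportionment methods whose continuous relaxation is
proportional. None of these results is assumed below.

\section{An \texorpdfstring{$\mathcal O(|\mathcal X|)$}{O(|X|)} exact
normaliser from pairs of symbols}
\label{sec:main}

Assume $M\ge r$, and for $a\in S$ put $s_a=Mp_a$ and $w_a=1+(r-2)p_a$. All sums
over symbols are taken within $S$. We begin with the window
of~\cite{Szewczyk2026}.

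\begin{lemma}\label{lem:win}
If $m$ is optimal, then $|m_a-s_a|\le w_a$ for all $a\in S$.
\end{lemma}

\begin{proof}
Take $b\in S\setminus\{a\}$ and let $n=m_a+m_b$. Every split of $n$ into two
positive integers keeps the vector feasible, so $m_a$ maximises
\[
   g(x)=c_a\log x+c_b\log(n-x)
\]
over the integers in $(0,n)$. The function $g$ is strictly concave, and
$g'(x)=c_a/x-c_b/(n-x)$ vanishes at the proportional share
$x_0=np_a/(p_a+p_b)$. Thus $|m_a-x_0|<1$, or else a unit step towards $x_0$
would stay in $(0,n)$ and increase $g$. Multiplying by $p_a+p_b$ gives
\[
   |p_bm_a-p_am_b|<p_a+p_b .
\]
By the triangle inequality,
\[
\begin{aligned}
   |m_a-s_a|&=\Bigl|\sum_{b\ne a}(p_bm_a-p_am_b)\Bigr|\\
   &\le\sum_{b\ne a}(p_a+p_b)=w_a ,
\end{aligned}
\]
where we used $\sum_{b\ne a}p_b=1-p_a$ and $\sum_{b\ne a}m_b=M-m_a$.
\end{proof}

\begin{algorithm}[t]
\caption{Szewczyk's normaliser~\cite{Szewczyk2026}, in our notation}
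\label{alg:win}
\begin{algorithmic}[1]
\Require counts $c$, not all zero, and an integer $M$
\State compute $S$, $r$ and $T$; if $M<r$, report infeasibility and stop
\For{$a\in S$}
   \State $L_a\gets\max\{1,\lceil s_a-w_a\rceil\}$,\quad
          $U_a\gets\lfloor s_a+w_a\rfloor$
   \State list the tickets $(a,j)$ with $L_a<j\le U_a$
\EndFor
\State $k\gets\sum_a U_a-M$
\State select $k$ cheapest tickets from the list
\State $m_a\gets U_a-\#\{\text{selected tickets of }a\}$ for $a\in S$
\State \Return $m$
\end{algorithmic}
\end{algorithm}

Now consider Algorithm~\ref{alg:win}, and fix an optimum $m^\star$ among the
finitely many feasible vectors. By the lemma, $L\le m^\star\le U$
coordinatewise. The tickets $(a,j)$ with $m^\star_a<j\le U_a$ are therefore on
the list. There are exactly $k$ of them, and their costs telescope to
$\Phi(U)-\Phi(m^\star)$. So the selection is possible, and its total cost $C$
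is at most this amount.

The output $m$ has $m\ge L\ge1$ and sum $\sum_aU_a-k=M$, so it is feasible.
Since $\Delta_a$ is non-increasing, the $U_a-m_a$ selected tickets of $a$ cost
at least as much as its last $U_a-m_a$ tickets, those with $m_a<j\le U_a$.
Telescoping again, we obtain
\begin{equation}\label{eq:chain}
   \Phi(U)-\Phi(m)\;\le\;C\;\le\;\Phi(U)-\Phi(m^\star).
\end{equation}
Hence $m$ is optimal.

The list holds $\sum_a(U_a-L_a)\le2\sum_aw_a=4r-4$ tickets, so with linear-time
selection the algorithm takes $\mathcal O(|\mathcal X|)$ steps. Conversely, for
any $M\ge2$, an algorithm that is always correct must read all
$|\mathcal X|-1$ zeros of the input $c=(1,0,\dots,0)$. Indeed, changing an
unread zero to $1$ would leave the answer $(M,0,\dots,0)$ unchanged and make it
infeasible. This completes the proof of the following theorem.

\begin{theorem}[Szewczyk~\cite{Szewczyk2026}]\label{thm:main}
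For all counts with $T>0$ and all integers $M\ge r$, the output of
Algorithm~\ref{alg:win} is optimal, however ties are broken. With constant-time
arithmetic and ticket comparisons, its running time is
$\mathcal O(|\mathcal X|)$. Every exact normaliser needs
$\Omega(|\mathcal X|)$ time in the worst case.
\end{theorem}

\section{Other costs of normalisation}

The logarithm entered the proof only through its concavity and the location of
the peak $x_0$. Both features are shared by every $f$-divergence
\[
   \mathrm D_f(m)=\sum_{a\in S}p_a\,f(m_a/s_a),
\]
where $f\colon(0,\infty)\to\mathbb R$ is convex. The choices $f(t)=-\log t$,
$t\log t$, $(t-1)^2$ and $|t-1|/2$ give $\mathrm D(p\,\|\,q)$,
$\mathrm D(q\,\|\,p)$, the $\chi^2$ divergence and the total variation
distance. We continue to require $m_a\ge1$ on $S$, as a coder must, even where
$\mathrm D_f$ could be lowered by dropping a symbol.

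\begin{theorem}\label{thm:f}
Let $f\colon(0,\infty)\to\mathbb R$ be convex and let $M\ge r$. With the ticket
costs
\[
   \Delta_a(j)=p_a\bigl[f\bigl((j-1)/s_a\bigr)-f(j/s_a)\bigr],
\]
Algorithm~\ref{alg:win} minimises $\mathrm D_f$ over the feasible vectors. With
constant-time arithmetic and ticket comparisons, it runs in time
$\mathcal O(|\mathcal X|)$.
\end{theorem}

\begin{proof}
Put $\Phi=-\mathrm D_f$. The costs telescope as before and are non-increasing
in $j$ by convexity. Thus \eqref{eq:chain} and the time bound hold as soon as
one optimum lies in the window.

\emph{Strictly convex $f$.} In the proof of Lemma~\ref{lem:win}, take
\[
   g(x)=-p_af(x/s_a)-p_bf\bigl((n-x)/s_b\bigr).
\]
This function is strictly concave, and Jensen's inequality gives
\[
   g(x)\le-(p_a+p_b)\,f\bigl(n/(s_a+s_b)\bigr)=g(x_0).
\]
Its peak is again $x_0$, and the rest of that proof is unchanged.

\emph{General convex $f$.} For $\varepsilon>0$ the function
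$f(t)+\varepsilon t^2$ is strictly convex. The feasible set is finite, so a
single vector is optimal for these functions along some sequence
$\varepsilon\to0$. It lies in the window by the first case, and it is optimal
for $f$ by passing to the limit.
\end{proof}

\section{Conclusion}

The window behind linear-time KL-optimal normalisation is a sum of two-symbol
rounding errors. Each other symbol $b$ contributes at most $p_a+p_b$ to the
deviation of $m_a$, and these amounts add up to exactly the radius
$1+(r-2)p_a$. Together with the comparison~\eqref{eq:chain}, this proves
Szewczyk's algorithm correct, and explains why the same window serves every
$f$-divergence when the support is to be preserved.

\end{document}
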